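# A short proof of the corrected iteration bound of an AET-based corrector-predictor algorithm for $P_*(\kappa)$-weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the corrector-predictor interior-point algorithm (IPA) of Chi, Yang and Chen for $P_*(\kappa)$-weighted linear complementarity problems with weights $\omega>0$ and a strictly feasible starting point satisfying $x_0s_0\ge\omega$. Their iteration theorem is false as printed and needs two corrections: the target must be kept on the central path that they define, and a factor 6 must be restored in the bound. We give a short, self-contained proof of the corrected theorem. The hypotheses, search directions, step lengths and argument of the logarithm are unchanged. A one-dimensional example shows that neither correction can be omitted and that the factor 6 is the smallest possible.

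## 1 Introduction and Motivation

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_{++}$, the Weighted Linear Complementarity Problem (WLCP) asks for $x,s\in\mathbb R^n$ with

$$xs=\omega,\qquad s=Mx+q,\qquad x,s\ge0. \tag{1}$$

Operations and inequalities on vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Throughout, $M$ is a $P_*(\kappa)$-matrix [8] for some $\kappa\ge0$. This means that, for every $u\in\mathbb R^n$,

$$\sum_{i:\,u_i(Mu)_i<0}|u_i(Mu)_i|\le(1+4\kappa)\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i. \tag{2}$$

Potra [12, 13] developed the central path and IPAs for monotone and sufficient WLCPs. Full-Newton step and predictor-corrector variants followed in [1, 2, 3]. Darvay [5] obtained search directions from an algebraic equivalent transformation (AET) of the centrality equation. Illés, Rigó and Török [6] analyzed a class of AET functions that contains $\varphi(t)=t^2+\sqrt t$, and Lee and Yun [9] carried this class over to infeasible methods. Ma, Végh and Vladu [10, Section 4] recently gave a short analysis of a modified Newton step. The results of [6, 9, 10] concern the unweighted problem.

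The closest work is that of Chi, Yang and Chen [4], who use $\varphi(t)=t^2+\sqrt t$ in a corrector-predictor IPA for (1). Let $(x_0,s_0)$ be strictly feasible with $x_0s_0\ge\omega$, and define $\kappa'$ by

$$1+4\kappa'=(1+4\kappa)\frac{\max x_0s_0}{\min\omega}.$$

Theorem 1 of [4] asserts that $\|x_ks_k-\omega\|\le\varepsilon$ for $k\ge k_1(\varepsilon)$, where

$$k_c(\varepsilon)=\left\lceil c\,(2+\kappa')\sqrt n\,\log\frac{\frac{1}{9(2+\kappa')}\max x_0s_0+\|x_0s_0-\omega\|}{\varepsilon}\right\rceil+1. \tag{3}$$

This statement needs two corrections.

- **The target.** In [4] the target is defined as $\omega(\mu)=\mu x_0s_0+(1-\mu)\omega$, but the algorithm updates it by multiplying it by $1-\frac12\theta\mu$. The two rules are incompatible, and the proof of Lemma 10 there uses both. We keep the first, since under the second the algorithm need not terminate.
- **The constant.** The proof in [4] reaches the coefficient $1/(2\theta_{\min})=6(2+\kappa')\sqrt n$ and then drops the 6. The correct bound is $k_6(\varepsilon)$.

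In this paper we prove the theorem with these two corrections and no other change. Section 6 shows that it fails if either one is omitted.

The main simplification is the choice of neighborhood. We divide the residual $xs-\omega(\mu)$ by $\sqrt{\omega(\mu)}$ and allow the result to be of order $\sqrt\mu$. A move of the target is of this order. A Newton step squares it and leaves a Euclidean error of order $\mu$, which is what the stopping test requires. Table 1 compares the two arguments.

| | Analysis in [4] | This paper |
|---|---|---|
| Newton systems | rescaled matrix, quoted product bounds | original matrix, one estimate for both steps |
| AET function | three conditions with constants $c_1,c_2,c_3$ | one Taylor expansion |
| Strict feasibility | two continuity arguments | one sign check |
| Length | ten lemmas and an appendix | five short lemmas, no quoted results |

Table 1: Ingredients of the two analyses

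Several ingredients are classical. Scaling the residual by a square root, and treating the Newton step and the move of the target separately, come from the target-following framework of Jansen, Roos, Terlaky and Vial [7]. Lemma 1 is a form of the standard product estimate [8, 11]. Lemma 2 is a local substitute for the conditions of [6]. Neighborhoods that shrink with $\mu$ appear in [1, 4, 12].

## 2 Central Path and AET Function

### 2.1 Central Path of $P_*(\kappa)$-WLCP

Let $\mathcal F^0=\{(x,s): s=Mx+q,\ x>0,\ s>0\}$, and fix $(x_0,s_0)\in\mathcal F^0$ with $x_0s_0\ge\omega$. We abbreviate

$$g=x_0s_0-\omega\ge0,\qquad \beta=\max x_0s_0,\qquad L=1+4\kappa\ge1,\qquad K=2+\kappa'\ge2.$$

The central path consists of the points of $\mathcal F^0$ whose product $xs$ equals the target

$$\omega(\mu)=\omega+\mu g,\qquad 0<\mu\le1. \tag{4}$$

### 2.2 Algebraic Equivalent Transformation Technique

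Write $w=\omega(\mu)$ and $\varphi(t)=t^2+\sqrt t$. The equation $xs=w$ is equivalent to $\varphi(xs/w)=\varphi(e)$. Its linearization is $s\Delta x+x\Delta s=w\,\psi(xs/w)$, where

$$\psi(t)=\frac{\varphi(1)-\varphi(t)}{\varphi'(t)}.$$

## 3 Corrector-Predictor Algorithm

For $(x,s)\in\mathcal F^0$, the *Newton step with right-hand side $a$* leads to $(x+\Delta x,s+\Delta s)$, where

$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=a. \tag{5}$$

Each iteration takes two such steps.

> **Algorithm 1**
>
> Set $(x,s):=(x_0,s_0)$ and $\mu:=1$. While $\|xs-\omega\|>\varepsilon$, do the following.
>
> 1. Set $w:=\omega(\mu)$ by (4), and $\theta:=\dfrac{1+\mu}{12K\sqrt n}$.
> 2. (Corrector step) From $(x,s)$, take the Newton step with $a=w\,\psi(xs/w)$ to obtain $(x_+,s_+)$.
> 3. (Predictor step) From $(x_+,s_+)$, take the Newton step with $a=-\frac12\theta\mu\,x_+s_+$ to obtain $(x_p,s_p)$.
> 4. Set $\mu_p:=(1-2\theta)\mu$ and $(x,s,\mu):=(x_p,s_p,\mu_p)$.

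Steps 2 and 3 are systems (16) and (18) of [4] in unscaled form, with the predictor step length $\theta\mu$ absorbed into $a$. We write $(x_k,s_k,\mu_k)$ for the values after $k$ iterations.

## 4 Analysis of the algorithm

Divide $x,s,q$ by $\sqrt{\min\omega}$, and divide $\omega,\varepsilon$ by $\min\omega$. This commutes with Algorithm 1 and changes neither $K$ nor (3). We may therefore assume $\min\omega=1$. Then $4K=L\beta+7$, and for $0<\mu\le1$,

$$e\le\omega(\mu)\le\beta e,\qquad \mu g\le\omega(\mu),\qquad g\le(\beta-1)e, \tag{6}$$

$$\theta\le\frac1{6K\sqrt n}\le\frac1{12},\qquad \mu_p\ge\Big(1-\frac1{3K}\Big)\mu\ge\frac56\mu. \tag{7}$$

All errors will be measured in units of

$$\tau=\frac{\max\{\sqrt\beta,\ 2\sqrt{\beta-1}\}}{4K-\frac43}.$$

This number satisfies

$$\sqrt{L^2+\tfrac{17}3}\le\frac1\tau,\qquad \tau\le\frac25,\qquad \frac{\sqrt\beta}{4K}\le\tau\le\frac\beta{2K}. \tag{8}$$

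Indeed, the denominator of $\tau$ is $b+d$, where $b=L(\beta-1)$ and $d=L+\frac{17}3$. We have $(b+d)^2\ge4bd=4(\beta-1)Ld$. We also have $(b+d)^2\ge\beta Ld$, because $b+d\ge L\beta$ and $b+d\ge d$. Hence $\tau^{-2}\ge Ld\ge L^2+\frac{17}3>\frac{25}4$, which gives the first two claims. For the third, the numerator of $\tau$ lies in $[\sqrt\beta,\beta]$ and the denominator lies in $[2K,4K]$.

We define the proximity measure and the neighborhood by

$$\delta(x,s;\mu)=\left\|\frac{xs-\omega(\mu)}{\sqrt{\omega(\mu)}}\right\|,$$

$$\mathcal N(\mu)=\Big\{(x,s)\in\mathcal F^0:\ xs\ge\tfrac67\,\omega(\mu),\quad \delta(x,s;\mu)\le\tfrac45\tau\sqrt\mu\Big\}.$$

The aim of this section is to show that one iteration maps $\mathcal N(\mu)$ into $\mathcal N(\mu_p)$.

### 4.1 The analysis of the corrector step

The first lemma is the only place where the $P_*(\kappa)$ property is used.

**Lemma 1** *Let $(x,s)\in\mathcal F^0$ and $a\in\mathbb R^n$. Then (5) has a unique solution. Put $(x',s')=(x+\Delta x,s+\Delta s)$ and $\eta=\frac14\sum_i a_i^2/(x_is_i)$. If $xs+a=y+r$ with $y>0$ and $r\ge0$, then*

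$$\|x's'-y\|\le\sqrt{(e^Tr+\eta)^2+L^2\eta^2}.$$

*If in addition $x's'>0$, then $(x',s')\in\mathcal F^0$.*

*Proof.* Every solution of (5) satisfies

$$4x_is_i\,\Delta x_i\Delta s_i\le(s_i\Delta x_i+x_i\Delta s_i)^2=a_i^2.$$

So the positive entries of $\Delta x\Delta s$ sum to at most $\eta$. By (2), the absolute values of its negative entries sum to at most $L\eta$. For $a=0$ this gives $\Delta x\Delta s=0$, which together with $s\Delta x=-x\Delta s$ forces $\Delta x=\Delta s=0$. Thus the square system (5) is nonsingular.

Next, $x's'-y=r+\Delta x\Delta s$. The positive part of this vector has $1$-norm at most $e^Tr+\eta$, and the negative part has $1$-norm at most $L\eta$. The two parts are orthogonal and $\|\cdot\|\le\|\cdot\|_1$, so the estimate follows.

Finally, $sx'+xs'=2xs+a>0$, so $x_i'$ and $s_i'$ cannot both be negative. If $x's'>0$, both are positive, and $s'=Mx'+q$ by (5). □

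The second lemma contains all that we need about the AET function.

**Lemma 2** *For $t\ge\frac67$,*

$$0\le t-1+\psi(t)\le\frac49(t-1)^2,\qquad \frac{\psi(t)^2}{t}\le\frac43(t-1)^2.$$

*Proof.* On $[\frac67,\infty)$ we have $0\le\varphi''(t)=2-\frac14t^{-3/2}\le2$, and hence $\varphi'(t)\ge\varphi'(\frac67)\ge\frac{12}7+\frac{15}{28}=\frac94$. By Taylor's formula, for some $\xi$ between $t$ and $1$,

$$t-1+\psi(t)=\frac{\varphi''(\xi)}{2\varphi'(t)}(t-1)^2.$$

This proves the first claim. For $t\ge1$, the second follows from $1-t\le\psi(t)\le0$. For $\frac67\le t<1$, the first claim gives $0<\psi(t)\le\frac{67}{63}(1-t)$, and $\frac76\big(\frac{67}{63}\big)^2<\frac43$. □

**Lemma 3** *Let $(x,s)\in\mathcal N(\mu)$ and $w=\omega(\mu)$. Then $(x_+,s_+)\in\mathcal F^0$ and*

$$\|x_+s_+-w\|\le\frac{16}{75}\tau\mu<\frac15.$$

*Proof.* Put $u=xs/w\ge\frac67e$ and $\delta=\delta(x,s;\mu)$, so that $\delta^2=\sum_iw_i(u_i-1)^2$. We apply Lemma 1 with $a=w\psi(u)$, $y=w$ and $r=w\,(u-e+\psi(u))$. By Lemma 2,

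$$r\ge0,\qquad e^Tr\le\frac49\delta^2,\qquad \eta=\frac14\sum_iw_i\frac{\psi(u_i)^2}{u_i}\le\frac13\delta^2.$$

Using (8), we obtain

$$\|x_+s_+-w\|\le\frac{\delta^2}3\sqrt{\frac{49}9+L^2}\le\frac{\delta^2}{3\tau}\le\frac{16}{75}\tau\mu<\frac15.$$

Since $w\ge e$, we have $x_+s_+>0$, and Lemma 1 gives strict feasibility. □

### 4.2 The analysis of the predictor step

The predictor step brings the product close to $\hat w=(1-\frac12\theta\mu)\,w$, where again $w=\omega(\mu)$.

**Lemma 4** *Let $(x,s)\in\mathcal N(\mu)$. Then $(x_p,s_p)\in\mathcal F^0$, $x_ps_p\ge\frac67w$, and*

$$\|x_ps_p-\hat w\|\le\frac14\tau\mu.$$

*Proof.* We apply Lemma 1 at $(x_+,s_+)$ with $y=(1-\frac12\theta\mu)x_+s_+$ and $r=0$. Lemma 3 and (6) give $x_+s_+\le\frac65\beta e$. Hence, by (7) and (8),

$$\eta=\frac{\theta^2\mu^2}{16}\,x_+^Ts_+\le\frac{\mu}{30}\cdot\frac\beta{16K^2}\le\frac{\tau^2\mu}{30}.$$

It follows from Lemma 1, Lemma 3 and (8) that

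$$\|x_ps_p-\hat w\|\le\eta\sqrt{1+L^2}+\|x_+s_+-w\|\le\Big(\frac1{30}+\frac{16}{75}\Big)\tau\mu\le\frac14\tau\mu.$$

The right-hand side is at most $\frac1{10}$, and $w\ge e$. Therefore $x_ps_p\ge(1-\frac1{24}-\frac1{10})w\ge\frac67w>0$, and Lemma 1 gives strict feasibility. □

It remains to compare $\hat w$ with the next target.

**Lemma 5** *If $(x,s)\in\mathcal N(\mu)$, then $(x_p,s_p)\in\mathcal N(\mu_p)$.*

*Proof.* Let $w'=\omega(\mu_p)=w-2\theta\mu g$. Since $w'\le w$, Lemma 4 leaves only the bound on $\delta$ to be checked. Put

$$z=\hat w-w'=\theta\mu\big(2g-\tfrac12w\big).$$

From $w\ge w'$ we get $z\ge-\frac12\theta\mu w'$. From $w\ge\mu g$ we get $z\le\frac12\theta\mu(4-\mu)g$. As $(1+\mu)(4-\mu)\le6$ on $[0,1]$, the definition of $\theta$ yields

$$-\frac{\mu}{12K\sqrt n}\,w'\le z\le\frac{\mu}{4K\sqrt n}\,g.$$

By (6), $w_i'\le\beta\le\beta/\mu_p$ and $g_i^2/w_i'\le(\beta-1)/\mu_p$. So, whatever the sign of $z_i$,

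$$\frac{|z_i|}{\sqrt{w_i'}}\le\frac{\mu\max\{\sqrt\beta,\,2\sqrt{\beta-1}\}}{8K\sqrt{n\mu_p}}=\frac\tau2\cdot\frac{(1-\frac1{3K})\mu}{\sqrt{n\mu_p}}\le\frac\tau2\sqrt{\frac{\mu_p}n},$$

where the last step is (7). Finally, $w'\ge e$ and $\mu\le\frac65\mu_p\le\frac65\sqrt{\mu_p}$, so Lemma 4 gives

$$\delta(x_p,s_p;\mu_p)\le\|x_ps_p-\hat w\|+\left\|\frac z{\sqrt{w'}}\right\|\le\Big(\frac3{10}+\frac12\Big)\tau\sqrt{\mu_p}=\frac45\tau\sqrt{\mu_p}.\qquad\square$$

## 5 Iteration bound of the algorithm

We can now prove the corrected form of [4, Theorem 1].

**Theorem 1** *Let $M$ be a $P_*(\kappa)$-matrix, $\omega>0$ and $\varepsilon>0$, and let $(x_0,s_0)\in\mathcal F^0$ satisfy $x_0s_0\ge\omega$. Then Algorithm 1 is well defined and all its iterates are strictly feasible. Either it stops at $(x_0,s_0)$, or $\|x_ks_k-\omega\|\le\varepsilon$ for every*

$$k\ge\left\lceil 6(2+\kappa')\sqrt n\,\log\frac{\frac{1}{9(2+\kappa')}\max x_0s_0+\|x_0s_0-\omega\|}{\varepsilon}\right\rceil+1,$$

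*where the iteration is continued past the stopping test if necessary.*

*Proof.* Since $x_0s_0=\omega(1)$, we have $(x_0,s_0)\in\mathcal N(1)$. By Lemmas 1, 3 and 5, all steps are defined, all iterates are strictly feasible, and $(x_k,s_k)\in\mathcal N(\mu_k)$ for every $k$. In each iteration,

$$x_ps_p-\omega=(x_ps_p-\hat w)-\tfrac12\theta\mu w+\mu g.$$

Lemma 4 and (6)–(8) therefore give

$$\|x_{k+1}s_{k+1}-\omega\|\le\Big(\frac\beta{8K}+\frac\beta{12K}+\|g\|\Big)\mu_k\le\Big(\frac{2\beta}{9K}+\|g\|\Big)\mu_k. \tag{9}$$

Let $h=1/(6K\sqrt n)$. Then $\mu_{k+1}=\mu_k(1-h\mu_k-h)$ and $1+\mu_{k+1}=(1+\mu_k)(1-h\mu_k)$. Dividing, we find

$$\frac{\mu_{k+1}}{1+\mu_{k+1}}=\Big(1-\frac h{1-h\mu_k}\Big)\frac{\mu_k}{1+\mu_k}\le\exp(-h)\,\frac{\mu_k}{1+\mu_k}.$$

As $\mu_0=1$, it follows that $1/\mu_k\ge2\exp(hk)-1$.

Suppose that the algorithm does not stop at $(x_0,s_0)$, so that $\varepsilon<\|g\|$. For $k$ as in the statement, $\varepsilon\exp(h(k-1))\ge\frac\beta{9K}+\|g\|$. Hence

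$$\frac\varepsilon{\mu_{k-1}}\ge2\Big(\frac\beta{9K}+\|g\|\Big)-\varepsilon\ge\frac{2\beta}{9K}+\|g\|,$$

and (9) gives $\|x_ks_k-\omega\|\le\varepsilon$. □

## 6 An example

This section justifies the two corrections. It is not used in the proof of Theorem 1.

**Problem 1** Take $n=1$, $M=0$, $q=1$, $x_0=s_0=1$ and $0<\omega\le\frac12$.

The hypotheses of Theorem 1 hold with $\kappa=0$ and $K=(7+1/\omega)/4$. Here $s=1$ throughout, and a Newton step replaces $x$ by $x+a$.

*The printed target update does not converge to $\omega$.* Suppose that the targets are generated as printed in [4], by $w_0=1$ and $w_{k+1}=(1-\frac12\theta_k\mu_k)w_k$. If $x_k=w_k$, then the corrector step is zero and the predictor step gives $x_{k+1}=w_{k+1}$. Thus $x_k=w_k\le1$ for all $k$, and

$$x_k-x_{k+1}\le\tfrac12\theta_k\mu_k=\tfrac14(\mu_k-\mu_{k+1}).$$

Summing gives $x_k>\frac34$. Hence $|x_ks_k-\omega|>\frac14$ for every $k$, and the algorithm never stops if $\varepsilon\le\frac14$.

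*The factor 6 cannot be lowered.* Now run Algorithm 1. The inequality $xs\ge\frac67w$ is invariant under the scaling of Section 4, so it holds in every iteration. Lemma 2 then gives $x_+=x+w\psi(x/w)\ge w$. Since $w\le1$,

$$x_{k+1}s_{k+1}-\omega\ge\hat w-\omega\ge\Big(1-\omega-\frac{\theta_k}2\Big)\mu_k\ge\frac{\mu_k}3.$$

For $\varepsilon<\frac12$, the number $T(\varepsilon)$ of iterations performed thus satisfies $\mu_{T(\varepsilon)-1}\le3\varepsilon$. In particular, $T(\varepsilon)\to\infty$ as $\varepsilon\to0$. Also $\mu_{k+1}/\mu_k\to1-\frac1{6K}$, so

$$\lim_{k\to\infty}\frac1k\log\frac1{\mu_k}=-\log\Big(1-\frac1{6K}\Big)\le\frac1{6K-1}.$$

Consequently,

$$\liminf_{\varepsilon\to0}\frac{T(\varepsilon)}{\log(1/\varepsilon)}\ge6K-1,\qquad\text{whereas}\qquad\lim_{\varepsilon\to0}\frac{k_c(\varepsilon)}{\log(1/\varepsilon)}=cK.$$

The printed bound $k_1(\varepsilon)$ therefore fails for all small $\varepsilon$. Given any $c<6$, a small enough $\omega$ makes $6K-1>cK$, and then $k_c(\varepsilon)$ fails as well.

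## 7 Conclusion

We have proved the iteration bound of Chi, Yang and Chen under their hypotheses, with the target kept on the central path and the factor 6 restored. The order of complexity announced in [4] is thus valid for Algorithm 1, and the constant 6 is optimal for it. The proof rests on one estimate for Newton steps, one Taylor expansion and a neighborhood of radius proportional to $\sqrt\mu$. The AET function enters only through Lemma 2, so Theorem 1 also holds for any other function whose $\psi$ satisfies the two inequalities of that lemma.
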